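\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Direct proofs of density theorems with variable exponent]
{Direct proofs of density theorems for neural networks with variable exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Izuki, Noi, Sawano and Tanaka stated variable exponent versions of the density theorems of Hornik--Stinchcombe--White and of Park--Sandberg. We give short proofs of both by approximating characteristic functions directly. Only basic measure theory is used: there is no appeal to the Hahn--Banach theorem, duality, the Fourier transform or the Stone--Weierstrass theorem. The second theorem presupposes that the networks belong to the space, and we show by an example that it fails without this tacit hypothesis.
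\end{abstract}

\maketitle

\section{Introduction}

A neural network is trained by making a cost function small, so one first has to know that its architecture allows the cost to be small. When the cost is an $L^p$ norm, this is a question about density in $L^p$. If errors are penalized with different powers at different inputs, it becomes a question about density in a variable exponent Lebesgue space $\Lp$.

Capel and Oc\'ariz \cite{CO} studied universal approximation in these spaces. Following them, Izuki, Noi, Sawano and Tanaka \cite{INST} presented two main results. The first, \cite[Theorem 3.5]{INST}, concerns networks with a squashing activation function and extends a theorem of Hornik, Stinchcombe and White \cite{HSW}. The second, \cite[Theorem 3.9]{INST}, concerns translates and dilates of an integrable kernel and extends a theorem of Park and Sandberg \cite{PS93}. This paper gives simpler proofs of both.

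The proof of the first result in \cite{INST} passes through uniform approximation on compact sets. It uses mollification of the activation function, Darboux sums, the Hahn--Banach and Riesz theorems, moments, uniqueness of the Fourier transform and density of continuous functions. The shortest earlier routes that we know first go from the activation function to trigonometric functions, and then quote theorems which show that these are complete. Cybenko \cite{Cybenko} quotes the Hahn--Banach, Riesz and Fourier uniqueness theorems; see also Hornik \cite{Hornik}. In \cite{HSW} the Stone--Weierstrass theorem and the density of continuous functions serve this purpose. We replace this part of the argument with one explicit limit, \eqref{eq:G}, which produces the characteristic function of an orthant.

The proof of the second result in \cite{INST} uses the Hahn--Banach theorem, the description of the dual of $\Lp$, and the convergence of approximate identities in that dual. The last of these fails for general exponents (Remark \ref{rem:lemma}). We take all limits in $L^1$ along uniformly bounded families, so that none of the three is needed. The statement of this result also requires care: it takes for granted that the networks lie in $\Lp$. We prove it whenever they do, and we show that it can be false when they do not.

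Several ingredients are borrowed. The passage from a sigmoidal function to half-spaces, step functions and cosines is the argument of \cite[Lemma 1]{Cybenko} without the annihilating measure. The algebra of cosines is used in \cite{HSW}. The double exponential in \eqref{eq:G} adapts a device of Phragm\'en \cite[Chapter VI, Section 5]{Yosida}, and its combination with Dynkin's theorem follows the pattern of the functional monotone class theorem. Approximating a convolution by Riemann sums is the method of Park and Sandberg \cite{PS91} for bounded kernels; what we add is a truncation which makes it work for unbounded kernels in a space that is not translation invariant.

Among related works, \cite{Monico} and \cite{Sung} give elementary proofs of universal approximation with three and two hidden layers, respectively, whereas we have only one. Lyons and Zumbrun \cite{LZ} show without Fourier transforms, by a different method, that half-spaces determine a measure. Sigmoidal networks in Orlicz spaces are treated in \cite{AS}, and shifted dilates in translation invariant spaces in \cite{FG}.

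Apart from the dominated convergence theorem, the Fubini--Tonelli theorem and the continuity of translation in $L^1$, the two proofs use only Dynkin's theorem \cite[Theorem 3.2]{Billingsley}:

\begin{theorem}\label{thm:dynkin}
Let $\mathcal D$ be a family of subsets of $\R^n$ which contains $\R^n$ and is closed under complements and countable disjoint unions. If $\mathcal P\subset\mathcal D$ is closed under finite intersections, then $\mathcal D$ contains the $\sigma$-algebra generated by $\mathcal P$.
\end{theorem}

All functions are real-valued, and our notation is as follows:
\begin{itemize}
\item $\chi_E$ is the characteristic function of $E$, and $|E|$ is its Lebesgue measure.
\item $\tau_zg(x)=g(x-z)$ and $\phi_\sigma(x)=\sigma^{-n}\phi(x/\sigma)$ for $z\in\R^n$ and $\sigma>0$.
\item $B(r)$ is the open ball of radius $r$ about the origin.
\end{itemize}

Section \ref{s2} proves two standard lemmas. The density theorems and the counterexample are in Section \ref{s3}.

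\section{Preliminaries}\label{s2}

Section \ref{s2.1} contains all that we need to know about variable exponents. Section \ref{s2.2} concerns $L^1$ and is not used for the first main result.

\subsection{Lebesgue spaces with variable exponent}\label{s2.1}

Let $\mu$ be a finite Borel measure on $\R^n$ or the Lebesgue measure. Let $p:\R^n\to[1,\infty)$ be measurable, and suppose that its $\mu$-essential supremum $p_+$ is finite.

\begin{definition}
For a measurable function $f$, put
\[
\rho(f)=\int_{\R^n}|f(x)|^{p(x)}\dd\mu(x),\qquad
\|f\|_{p(\cdot)}=\inf\{\lambda>0:\rho(f/\lambda)\le1\}.
\]
The functions with $\|f\|_{p(\cdot)}<\infty$, modulo null functions, form the normed space $\Lp(\mu)$. For the Lebesgue measure we omit $\mu$.
\end{definition}

\begin{lemma}\label{lem:basic}
\mbox{}
\begin{enumerate}
\item[{\rm(i)}] A uniformly bounded sequence which converges in $L^1(\mu)$ converges to the same limit in $\Lp(\mu)$.
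\item[{\rm(ii)}] The functions $\chi_E$, with $E$ a bounded Borel set, span a dense subspace of $\Lp(\mu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For all $\lambda>0$ we have $\rho(g/\lambda)\le\max\{1,\lambda^{-p_+}\}\rho(g)$. Hence $g\in\Lp(\mu)$ if and only if $\rho(g)<\infty$, and $\rho(g_k)\to0$ implies $\|g_k\|_{p(\cdot)}\to0$.

If $|g|\le M$ with $M\ge1$, then $\rho(g)\le M^{p_+-1}\|g\|_{L^1(\mu)}$. This gives (i). For (ii), let $f\in\Lp(\mu)$, and take Borel simple functions $s_k$ of bounded support with $s_k\to f$ and $|f-s_k|\le|f|$ almost everywhere. Then $\rho(f-s_k)\to0$ by dominated convergence.
\end{proof}

\subsection{Convolutions and Riemann sums in $L^1$}\label{s2.2}

Let $E\subset\R^n$ be bounded and measurable. For each $\delta>0$, fix a partition of $E$ into finitely many measurable sets $A_j$ of diameter at most $\delta$, and fix points $z_j\in A_j$. Put
\[
R^E_\delta g=\sum_j|A_j|\,\tau_{z_j}g,
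\]
the sum being $0$ if $E$ is empty.

\begin{lemma}\label{lem:L1}
Let $\phi,g\in L^1$ and $\int\phi=1$. Then, in $L^1$,
\[
\phi_\sigma*\chi_E\to\chi_E\quad(\sigma\to0),\qquad
R^E_\delta g\to g*\chi_E\quad(\delta\to0).
\]
\end{lemma}

\begin{proof}
By Tonelli's theorem, the $L^1$ norms of the two differences are at most
\[
\int_{\R^n}|\phi(y)|\,\|\tau_{\sigma y}\chi_E-\chi_E\|_{L^1}\dd y
\quad\text{and}\quad
|E|\sup_{|y|\le\delta}\|\tau_yg-g\|_{L^1}.
\]
Both tend to $0$, by the continuity of translation and dominated convergence.
\end{proof}

\section{Main results}\label{s3}

Sections \ref{s3.1} and \ref{s3.2} prove the two main results and are independent of each other. Section \ref{s3.3} recovers the application to Herz spaces given in \cite{INST}. Section \ref{s3.4} contains the counterexample. The result of \cite{INST} on modular inequalities does not concern density and is not discussed here.

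\subsection{Hornik--Stinchcombe--White \cite{HSW} (1989)}\label{s3.1}

\begin{definition}
A bounded Borel function $\Psi:\R\to\R$ is \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. A non-decreasing sigmoidal function is a \emph{squashing function}. We write $\Sigma(\Psi)$ for the linear span of the functions $x\mapsto\Psi(a\cdot x+b)$, where $a\in\R^n$ and $b\in\R$.
\end{definition}

\begin{theorem}\label{thm:HSW}
Let $\mu$ be a finite Borel measure on $\R^n$, let $p:\R^n\to[1,\infty)$ be a Borel function with $p_+<\infty$, and let $\Psi$ be sigmoidal. Then $\Sigma(\Psi)$ is dense in $\Lp(\mu)$.
\end{theorem}

This contains \cite[Theorem 3.5]{INST}, where $\Psi$ is a squashing function and $\mu$ is a probability measure supported on a compact set on which $p$ is bounded. We claim no novelty for the extra generality, which could also be deduced from \cite[Theorem 1]{Hornik}.

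\begin{proof}
Let $V$ be the closure of $\Sigma(\Psi)$ in $\Lp(\mu)$. It is a linear space. Since $\mu$ is finite, dominated convergence and Lemma \ref{lem:basic}(i) show that
\begin{equation}\label{eq:bp}
\text{$V$ is closed under pointwise limits of uniformly bounded sequences.}
\end{equation}

\emph{Step 1: cosines.} Write $t=a\cdot x+b$, and let $s\in\R$. As $k\to\infty$,
\[
\Psi\bigl(k^2(t-s)+k\bigr)\to\chi_{[s,\infty)}(t),\qquad
\sum_{|j|\le k^2}\cos(j/k)\,\chi_{[j/k,(j+1)/k)}(t)\to\cos t,
\]
pointwise and boundedly. By \eqref{eq:bp}, the first limit lies in $V$ for every $s$. Hence so do the sums, and therefore $\cos(a\cdot x+b)\in V$.

\emph{Step 2: orthants.} Let $\mathcal A$ be the uniform closure on $\R^n$ of the span of these cosines. Then $\mathcal A\subset V$ by \eqref{eq:bp}. The space $\mathcal A$ contains the constants and the functions $\sin(a\cdot x+b)$, and it is an algebra because $2\cos u\cos v=\cos(u+v)+\cos(u-v)$. Thus $f\in\mathcal A$ implies $e^f=\sum_mf^m/m!\in\mathcal A$. In particular, for $c\in\R^n$, the left-hand side of
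\begin{equation}\label{eq:G}
\exp\Biggl(-\sum_{i=1}^n\frac1k\exp\Bigl(k^2\sin\frac{x_i-c_i}{k}\Bigr)\Biggr)
\longrightarrow\chi_{Q_c}(x)\qquad(k\to\infty)
\end{equation}
belongs to $\mathcal A$; here $Q_c=\prod_{i=1}^n(-\infty,c_i]$. To verify \eqref{eq:G}, fix $x$ and let $k\ge|x-c|$. If $x_i\le c_i$, the $i$th summand is at most $1/k$, which tends to $0$. If $x_i>c_i$, it is at least $e^{k(x_i-c_i)/2}/k$, which tends to $\infty$. The functions in \eqref{eq:G} take values in $[0,1]$, so \eqref{eq:bp} gives $\chi_{Q_c}\in V$.

\emph{Step 3: Borel sets.} By linearity, \eqref{eq:bp} and $1\in V$, the family of Borel sets $E$ with $\chi_E\in V$ contains $\R^n$ and is closed under complements and countable disjoint unions. It contains the orthants $Q_c$, which are closed under finite intersections and generate the Borel sets. By Theorem \ref{thm:dynkin} it contains every Borel set. Lemma \ref{lem:basic}(ii) now gives $V=\Lp(\mu)$.
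\end{proof}

\subsection{Park--Sandberg \cite{PS93} (1993)}\label{s3.2}

From now on $\mu$ is the Lebesgue measure.

\begin{definition}
For $\phi\in L^1$, let $S_1$ be the linear span of the functions $\tau_z\phi_\sigma$, where $z\in\R^n$ and $\sigma>0$.
\end{definition}

\begin{theorem}\label{thm:PS}
Let $p:\R^n\to[1,\infty)$ be measurable with $p_+<\infty$. Let $\phi\in L^1$ satisfy $\int\phi=1$ and $S_1\subset\Lp$. Then $S_1$ is dense in $\Lp$.
\end{theorem}

\begin{proof}
Let $E$ be a bounded Borel set. Since $|\phi_\sigma*\chi_E|\le\|\phi\|_{L^1}$, Lemmas \ref{lem:L1} and \ref{lem:basic}(i) give $\phi_\sigma*\chi_E\to\chi_E$ in $\Lp$. By Lemma \ref{lem:basic}(ii), it suffices to fix $\psi=\phi_\sigma$ and $\varepsilon>0$ and to show that $\psi*\chi_E$ is at distance at most $\varepsilon|E|$ from $S_1$.

For $m\in\mathbb N$, put
\[
g_m=\psi\chi_{\{|\psi|\le m\}},\qquad
E_m=\bigl\{z\in E:\rho\bigl(\tau_z(\psi-g_m)/\varepsilon\bigr)\le1\bigr\}.
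\]
The sets $E_m$ are measurable by Tonelli's theorem. They increase to $E$ by dominated convergence, because $\tau_z\psi\in\Lp$ for every $z$. We have $R^{E_m}_\delta\psi\in S_1$, and the points $z_j$ of this sum lie in $E_m$, so
\[
\|R^{E_m}_\delta\psi-R^{E_m}_\delta g_m\|_{p(\cdot)}
\le\sum_j|A_j|\,\|\tau_{z_j}(\psi-g_m)\|_{p(\cdot)}\le\varepsilon|E|.
\]
Thus $R^{E_m}_\delta g_m$ is at distance at most $\varepsilon|E|$ from $S_1$. Now
\[
R^{E_m}_\delta g_m\xrightarrow{\ \delta\to0\ }g_m*\chi_{E_m}
\xrightarrow{\ m\to\infty\ }\psi*\chi_E
\qquad\text{in }L^1.
\]
The first limit is Lemma \ref{lem:L1}, and the second holds because $g_m\to\psi$ and $\chi_{E_m}\to\chi_E$ in $L^1$. The functions in the first limit are bounded by $m|E|$, and those in the second by $\|\phi\|_{L^1}$. By Lemma \ref{lem:basic}(i) both limits hold in $\Lp$, so the bound on the distance passes to $\psi*\chi_E$.
\end{proof}

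\begin{remark}\label{rem:inclusion}
The hypotheses listed in \cite[Theorem 3.9]{INST} are $\phi\in L^1\cap\Lp$, $\int\phi=1$ and $1<\operatorname{ess\,inf}p\le p_+<\infty$. The inclusion $S_1\subset\Lp$ is tacit there. It is implicit in calling $S_1$ dense in $\Lp$, and the proof applies a functional on $\Lp$ to every member of $S_1$. Theorem \ref{thm:PS} therefore covers every case in which $S_1$ is a dense subset of $\Lp$ as asserted, and it also allows $\operatorname{ess\,inf}p=1$.

The inclusion is automatic when $\phi\in L^1\cap L^{p_+}$, since $t^{p(x)}\le t+t^{p_+}$ for $t\ge0$. This applies to every bounded $\phi\in L^1$, and to every $\phi\in L^1\cap L^p$ when $p$ is constant. Section \ref{s3.4} shows that it cannot be omitted in general, even if one asks only for the density of $S_1\cap\Lp$.
\end{remark}

\begin{remark}\label{rem:lemma}
The proof in \cite{INST} relies on \cite[Lemma 2.3]{INST}, which asserts that $\phi_\sigma*f\to f$ in $\Lp$ for all $f\in\Lp$ whenever $\phi\in L^1$, $\int\phi=1$ and $p_+<\infty$. This is false in such generality. On $\R$, let $p=2$ on $(-\infty,0]$ and $p=8$ on $(0,\infty)$, and take
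\[
f(x)=|x|^{-1/4}\chi_{(-1,0)}(x),\qquad
\phi(x)=\tfrac18x^{-7/8}\chi_{(0,1)}(x).
\]
For $0<x<\min\{1,\sigma/2\}$, integrating $\phi_\sigma(x-y)f(y)$ over $-x<y<0$ gives $\phi_\sigma*f(x)\ge c_\sigma x^{-1/8}$ with $c_\sigma>0$. So $f\in\Lp$, but $\phi_\sigma*f\notin\Lp$ for every $\sigma$.
\end{remark}

\subsection{Density in Herz spaces}\label{s3.3}

In this subsection $p$ is a constant.

\begin{definition}
Let $p,q\in[1,\infty)$ and $\alpha\in\R$. The non-homogeneous Herz space $K^{\alpha,q}_p$ is defined by the norm
\[
\|f\|_{L^p(B(1))}+
\Bigl(\sum_{k=1}^\infty2^{k\alpha q}\|f\|^q_{L^p(B(2^k)\setminus B(2^{k-1}))}\Bigr)^{1/q}.
\]
\end{definition}

The following is \cite[Theorem 3.12]{INST}, with the cases $p=1$ and $q=1$ included.

\begin{theorem}
Let $p,q\in[1,\infty)$ and $\alpha\in\R$. If $\phi$ is a Schwartz function with $\int\phi=1$, then $S_1$ is dense in $K^{\alpha,q}_p$.
\end{theorem}

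\begin{proof}
By dominated convergence in $L^p$ and then in $\ell^q$, a sequence which converges almost everywhere and has a majorant in $K^{\alpha,q}_p$ converges in norm. As in Lemma \ref{lem:basic}(ii), it therefore suffices to approximate $\chi_E$ for a Borel set $E\subset B(r)$.

Fix $L>\max\{0,\alpha+n/p\}$. Then $w(x)=(1+|x|)^{-L}$ belongs to $K^{\alpha,q}_p$, and hence so does every member of $S_1$. The function $\Phi=|\phi|/w$ is bounded and integrable. For $z\in E$ and $0<\sigma\le1$ we have $1+|x|\le(1+r)(1+|x-z|/\sigma)$, so $|\tau_z\phi_\sigma|\le(1+r)^Lw\,\tau_z\Phi_\sigma$. Consequently
\[
|\phi_\sigma*\chi_E|\le(1+r)^L\|\Phi\|_{L^1}\,w,\qquad
|R^E_\delta\phi_\sigma|\le(1+r)^L|E|\,\|\Phi_\sigma\|_{L^\infty}\,w.
\]
The $L^1$ limits $R^E_\delta\phi_\sigma\to\phi_\sigma*\chi_E$ and $\phi_\sigma*\chi_E\to\chi_E$ of Lemma \ref{lem:L1} hold almost everywhere along suitable sequences. Along these sequences they hold in $K^{\alpha,q}_p$ as well.
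\end{proof}

\subsection{A counterexample in $\Lp$}\label{s3.4}

Finally, we show that the hypothesis $S_1\subset\Lp$ in Theorem \ref{thm:PS} cannot be weakened to $\phi\in\Lp$, even for smooth exponents. The proofs above do not depend on this subsection.

\begin{theorem}
Let $p:\R\to[2,4]$ be measurable, with $p(x)=2$ for $|x|\le1$ and $p(x)=4$ for $|x|\ge2$. There is $\phi\in L^1\cap\Lp$ with $\int\phi=1$ such that every member of $S_1\cap\Lp$ vanishes outside $[-2,2]$. In particular, $S_1\not\subset\Lp$, and $S_1\cap\Lp$ is not dense in $\Lp$.
\end{theorem}

\begin{proof}
The function $h(t)=t^{-1/4}\cos(1/t)$ belongs to $L^2(0,1)$. Put
\[
\phi(x)=\bigl(c+h(1-|x|)\bigr)\chi_{(-1,1)}(x),
\]
where the constant $c$ is chosen so that $\int\phi=1$. Then $\phi\in L^1\cap\Lp$.

Write a non-zero $f\in S_1\cap\Lp$ as $f(x)=\sum_jw_j\phi((x-z_j)/\sigma_j)$, with $w_j\ne0$ and distinct pairs $(z_j,\sigma_j)$. Let $b=\max_j(z_j+\sigma_j)$, and let $J$ be the set of indices at which the maximum is attained. The numbers $\sigma_j$, $j\in J$, are distinct. For all small $t>0$,
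\begin{equation}\label{eq:edge}
f(b-t)=c\sum_{j\in J}w_j+t^{-1/4}P(1/t),\qquad
P(s)=\sum_{j\in J}w_j\sigma_j^{1/4}\cos(\sigma_js).
\end{equation}
As $T\to\infty$, the mean of $P^2$ over $[T,2T]$ tends to $\kappa=\frac12\sum_{j\in J}w_j^2\sigma_j^{1/2}>0$. By the Cauchy--Schwarz inequality,
\[
\int_{1/(2T)}^{1/T}\bigl|t^{-1/4}P(1/t)\bigr|^4\dd t
=\int_T^{2T}P(s)^4\,\frac{\mathrm{d}s}{s}
\ge\frac12\Bigl(\frac1T\int_T^{2T}P(s)^2\dd s\Bigr)^2
\longrightarrow\frac{\kappa^2}{2}.
\]
In view of \eqref{eq:edge}, $|f|^4$ is not integrable on any interval $(b-\eta,b)$ with $\eta>0$. Since $p=4$ on $[2,\infty)$, this forces $b\le2$. As $\phi$ is even, the same argument gives $\min_j(z_j-\sigma_j)\ge-2$. Thus $f$ vanishes outside $[-2,2]$, and $\chi_{[2,3]}$ is at distance at least $1$ from $S_1\cap\Lp$.
\end{proof}

\end{document}
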